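# Hard to Vaccinate: A Sharp Spectral Threshold for Optimal Vaccination on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

An SIS epidemic dies out quickly once the spectral radius of its contact graph is below a threshold $\lambda$ set by the disease. Elahi, Mürmann and Thiran (2025) choose whom to vaccinate by dynamic programming over a tree decomposition. Their corrected running-time bound is exponential in the vaccination budget. We ask for which thresholds bounded treewidth makes the problem tractable. For fixed rational $\lambda$, and assuming $\mathrm P\neq\mathrm{NP}$, we prove that this happens exactly when $\lambda<\sqrt{2+\sqrt5}\approx2.058$. For $\lambda>3/\sqrt2\approx2.121$, the problem is NP-complete already at treewidth two. Between the two constants, our reduction needs pairs of caterpillars with exponentially close transfer matrices. We prove that they exist by counting, and the reduction finds them by querying the vaccination problem itself. We also show unconditionally that a single entry of the dynamic program may need superpolynomially many removal sets.

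## 1. Introduction

In the *Susceptible-Infected-Susceptible* (SIS) model, infected vertices of a graph $\mathcal G$ infect each neighbor with probability $p_{\rm inf}$ per round and recover with probability $p_{\rm rec}$. Extinction takes logarithmic expected time when the spectral radius $\rho(\mathcal G)$ is below $p_{\rm rec}/p_{\rm inf}$ by a fixed margin. This motivates *Spectral Radius Minimization* (SRM): remove at most $K$ vertices so that the remaining spectral radius is as small as possible.

Elahi et al. (2025) solve SRM by binary search over a threshold $\lambda$, testing each threshold with a dynamic program over a tree decomposition. Their conference version claimed polynomial time for bounded treewidth. Their revision notes that a table entry cannot be represented by one removal set, and it gives a bound containing $n^{O(K)}$. This leaves open whether a better algorithm achieves the original claim. We show that the answer depends on $\lambda$, and we locate the value at which it changes.

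**Motivating Example.** Elahi et al. simulate two outbreaks with $p_{\rm rec}=0.5$, using $p_{\rm inf}=0.3$ and $p_{\rm inf}=0.2$. The thresholds are $5/3$ and $5/2$. By our results, a smallest vaccination set for the first threshold can be found in linear time at any fixed treewidth. For the second, the task is NP-hard at treewidth two.

**Vaccination and Vertex Deletion.** SRM is NP-hard on general graphs (Van Mieghem et al., 2011). For each fixed threshold, hardness follows from Lewis and Yannakakis (1980). Neither result bounds the treewidth. Saha et al. (2015) give bicriteria approximations, and Elahi et al. (2025) give a polynomial-time algorithm for trees.

The spectral radius lies between the maximum average degree and the maximum degree. For both of these parameters, deletion to any fixed rational bound is polynomial at bounded treewidth (Raupach et al., 2026; Betzler et al., 2012). We know of no earlier hardness result for SRM at bounded treewidth.

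**Graphs of Small Spectral Radius.** The constant $\lambda^*=\sqrt{2+\sqrt5}$ goes back to Hoffman (1972). Shearer (1989) used greedily built caterpillars to show that spectral radii are dense above it. Our Lemma 3.1 is a quantitative development of his idea. Jiang and Polyanskii (2020) determined when the condition $\rho\le\lambda$ has finitely many forbidden subgraphs, and our tractable case follows directly from their theorem. Woo and Neumaier (2007) showed that graphs with $\rho\le3/\sqrt2$ are essentially paths or cycles with pendant paths. This leaves very little room for gadgets below $3/\sqrt2$.

**Original Contributions.**

- We prove NP-completeness at treewidth two for every rational $\lambda>3/\sqrt2$ (Section 4). The width is optimal, since trees are tractable.
- We prove NP-hardness at bounded treewidth for every rational $\lambda>\lambda^*$ (Section 5). This completes a dichotomy over all rational thresholds.
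- We show that the running time originally claimed by Elahi et al. is unattainable unless $\mathrm P=\mathrm{NP}$, and we give an unconditional lower bound on their table entries (Section 6).

## 2. Problem Formulation

**Feasibility Problem.** Graphs are simple and unweighted, with $n$ vertices and adjacency matrix $\mathbf A$. For a fixed rational $\lambda>0$, an instance of $\mathrm{SRM}(\lambda)$ is a graph $\mathcal G$ and a budget $K$. The question is whether there is a *feasible set*, meaning a vertex set $R$ with
$$|R|\le K\qquad\text{and}\qquad\rho(\mathcal G-R)\le\lambda .$$
This is the test made in each step of the binary search of Elahi et al. It lies in NP, because positive semidefiniteness of a rational matrix can be checked in polynomial time.

**Theorem 2.1 (Dichotomy).** *Fix a rational $\lambda>0$.*

- *(a) If $\lambda<\lambda^*$, then $\mathrm{SRM}(\lambda)$ is solvable in linear time at every fixed treewidth.*
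- *(b) If $\lambda>\lambda^*$, there is a constant $\omega(\lambda)$ such that $\mathrm{SRM}(\lambda)$ on graphs of treewidth at most $\omega(\lambda)$ is NP-hard under polynomial-time Turing reductions. Moreover, it has no polynomial-time algorithm at treewidth $11$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
- *(c) If $\lambda>3/\sqrt2$, then $\mathrm{SRM}(\lambda)$ is NP-complete on graphs of treewidth two and maximum degree at most $\lambda^2+1$.*

*Proof of (a).* Jiang and Polyanskii (2020, Theorem 1) show that, for $\lambda<\lambda^*$, the connected graphs with $\rho\le\lambda$ are characterized by finitely many forbidden subgraphs, unless $\lambda$ belongs to an explicit exceptional sequence. The exceptions are algebraic integers in $(2,\lambda^*)$, so they are irrational. Hence "$\rho(\mathcal G-R)\le\lambda$" is expressible in monadic second-order logic. A smallest set satisfying a fixed formula of this logic can be found in linear time at fixed treewidth (Arnborg et al., 1991; Bodlaender, 1996). ∎

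**Conventions.** From now on, $\lambda>\lambda^*$. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $\lambda$ and on compact sets fixed in advance. Write $a(X)=\sum_{i\in X}a_i$. We use the NP-complete problem PARTITION (Karp, 1972): given positive integers $a_1,\dots,a_m$ with sum $2B$, decide whether $a(X)=B$ for some $X\subseteq[m]$. Proofs not given in the main text are in Appendix A.

## 3. Computing with Caterpillars

We first show how a tree can store a number to high precision, and how small changes to that number add up.

### 3.1 Pivots and Words

Let $q>1$ satisfy $q+1/q=\lambda$, and put $s=q-1/q=\sqrt{\lambda^2-4}$. The two constants of Theorem 2.1 enter through
$$\lambda>\lambda^*\iff s>1/\lambda,\qquad\qquad\lambda>3/\sqrt2\iff s>1/q .\tag{1}$$

**Pivots.** In a rooted tree, define the *pivot* of a vertex $v$ by
$$d(v)=\lambda-\sum_{u\text{ child of }v}1/d(u).$$
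These numbers arise from symmetric Gaussian elimination of $\lambda\mathbf I-\mathbf A$, starting at the leaves (Jacobs and Trevisan, 2011). Sylvester's law of inertia gives the following test.

> **Pivot test.** If all non-root pivots are positive, then $\lambda-\rho$ has the sign of the root pivot.

**Words.** Adding a leaf at the root, and adding a new root adjacent to the old one, change the root pivot by
$$h(d)=d-1/\lambda\qquad\text{and}\qquad\sigma(d)=\lambda-1/d,$$
respectively. A *word* $W$ in the letters $h,\sigma$ is applied from left to right. Applied to a single vertex, whose pivot is $\lambda$, it builds a caterpillar.

The *orbit* of $d$ under $W$ is the sequence of values from $d$ to $W(d)$. The *gain* is the derivative $W'(d)$. We call $W$ *safe* at $d$ if the orbit lies in $(1/q,\lambda]$. Both letters are increasing, so a word that is safe at $d$ is safe on all of $[d,\lambda]$.

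### 3.2 Steering and Linearization

The map $\sigma$ pulls values toward its fixed point $q$. When $\lambda>\lambda^*$, there is enough room to push them back with $h$. This lets us control either the gain or the final value.

**Lemma 3.1 (Control).** *There is an interval $E=[e_-,e_+]\subset(1/q+1/\lambda,\,q)$ with rational endpoints and the following property. Fix compact sets $J\subset(1/q,\lambda]$ and $J'\subset(1/q,q)$. For rational $d\in J$, each of the following words $W$, safe at $d$, can be computed in polynomial time.*

- *(i) A **return word** of length $O(1)$ with $W(d)\in E$.*
- *(ii) Given rational $\gamma>0$, a word of length $O(1+|\log\gamma|)$ with $W(d)\in E$ and gain $\Theta(\gamma)$. Every prefix has gain between $c\min(1,\gamma)$ and $C\max(1,\gamma)$.*
- *(iii) Given rational $d'\in J'$ and $0<\varepsilon<1/2$, a word of length $O(\log(1/\varepsilon))$ with $|W(d)-d'|\le\varepsilon$.*

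Next, sufficiently small perturbations of an orbit act additively.

**Lemma 3.2 (Linearization).** *Let $d_j=F_j(d_{j-1})$ for $j\in[L]$, where each $F_j$ is $\sigma$ or a translation, and $d_0,\dots,d_L\in(1/q,\lambda]$. Suppose that the gains $g_j=\prod_{i\le j}F_i'(d_{i-1})$ lie in $[1/\Gamma,\Gamma]$. Let*
$$\tilde d_0=d_0,\qquad\tilde d_j=F_j(\tilde d_{j-1})-\varepsilon_j,\qquad|\varepsilon_j|\le\varepsilon\le c/(L\Gamma)^2 .$$
*Then $\tilde d_j>0$ and $|\tilde d_j-d_j|\le2L\Gamma^2\varepsilon$ for all $j$, and*
$$\tilde d_L=d_L-g_L\Big(\sum_j\varepsilon_j/g_j+O(L^3\Gamma^3\varepsilon^2)\Big).$$

Finally, a sum stored in a pivot can be compared with a bound.

**Corollary 3.3 (Caps).** *Let $d$ be a rational in a fixed compact subset of $(1/q,q)$, and let $\zeta>0$ be rational with $\zeta\,(a([m])+1)\le c$. Let $T_X$, for $X\subseteq[m]$, be rooted trees with positive pivots and root pivot within $\zeta/4$ of $d-\zeta a(X)$. For any integer $0\le B\le a([m])$, one can compute a caterpillar of size $O(\log(1/\zeta))$, called a **cap** for $B$, with the following property. Joining its root to the root of $T_X$ gives $\rho\le\lambda$ if and only if $a(X)\le B$.*

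*Proof.* By Lemma 3.1(iii), build a caterpillar whose root pivot $d'$ satisfies $|1/d'-(d-\zeta(B+\frac12))|\le\zeta/8$. Joining it subtracts $1/d'$ from the root pivot of $T_X$. The result is positive if $a(X)\le B$ and negative if $a(X)\ge B+1$. ∎

## 4. Hardness at Treewidth Two

We represent each integer by the effect of one optional leaf, seen through a long path. The *load* of a rooted tree is the reciprocal of its root pivot.

**Lemma 4.1 (Arms).** *For every small rational $\xi>0$, one can compute in polynomial time a rooted caterpillar of size $O(\log(1/\xi))$ with a marked vertex $v$, such that:*

- *(i) All pivots are positive, with or without an extra leaf at $v$. The load is $1/q+O(\xi)$, and the extra leaf increases it by $\xi+O(\xi^2)$.*
- *(ii) Attaching a pendant path with two vertices at $v$ gives $\rho>\lambda$.*

*Proof of Theorem 2.1(c).* Take a PARTITION instance with all $a_i\le2^b$.

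**Track.** By (1), we can fix $\delta>0$ with $s-1/q>3\delta$. Fix $j_0$ such that $\sigma^{j_0}$ maps $[1/q+\delta,\lambda]$ into $(q-\delta,\lambda]$. Put $\eta=2^{-C(m+b)}$ for a large integer constant $C$.

Start from one vertex. For $i=1,\dots,m$, apply $\sigma^{j_0}$, and then join to the current root an arm with parameter $\xi_i=\eta a_ig^{(i)}$. Here $g^{(i)}$ is the gain so far, with each earlier arm acting as a translation. Finish with a return word.

Inductively, the gains are $2^{\pm O(m)}$, so each arm has load below $1/q+\delta$. The value after attaching it therefore exceeds $s-2\delta>1/q+\delta$, which continues the induction. Thus Lemma 3.2 applies with $L=O(m)$ and $\Gamma=2^{O(m)}$.

Adding leaves at the marked vertices $v_i$, $i\in X$, introduces perturbations $\xi_i+O(\xi_i^2)$. The root pivot becomes
$$d_L-g_L\big(\eta\,a(X)\pm2^{O(m+b)}\eta^2\big).$$
For large $C$, Corollary 3.3 applies with $\zeta=\eta g_L$. Attach a cap for $B$ and call the resulting tree a *track*.

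**Graph.** As in other reductions from PARTITION (e.g., Baste et al., 2017), we use two copies. Take two tracks with marked vertices $v_i$ and $v_i'$. For each $i$, add a path $v_i\,u_i\,u_i'\,v_i'$ with two new vertices. Set $K=m$.

The graph is a subdivided ladder with pendant trees, so its treewidth is at most two. Each track has $\rho\le\lambda$, and hence maximum degree at most $\lambda^2$. The new paths raise degrees by at most one.

**Correctness.** By Lemma 4.1(ii), either copy of arm $i$, together with $\{u_i,u_i'\}$, has $\rho>\lambda$. These obstructions are disjoint for different $i$. For the same $i$, they meet only in $\{u_i,u_i'\}$. A feasible set therefore consists of exactly one vertex from each pair $\{u_i,u_i'\}$.

Let $X$ index the surviving vertices $u_i$. The first track then has extra leaves on $X$, and the second has them on $[m]\setminus X$. Both have $\rho\le\lambda$ exactly when $a(X)\le B$ and $2B-a(X)\le B$, that is, when $a(X)=B$. ∎

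## 5. Hardness Down to the Threshold

Part (c) implies part (b) above $3/\sqrt2$. Throughout this section, we assume $\lambda^*<\lambda<3/\sqrt2$.

Three long paths can no longer meet at a vertex, so arms are unavailable. We instead let the removal set choose between two stretches of the spine. The two stretches must act almost identically on pivots, so that the sum accumulated earlier passes through either one.

### 5.1 Switches from Collisions

The letters act as Möbius maps with matrices
$$M(h)=\begin{pmatrix}1&-1/\lambda\\0&1\end{pmatrix},\qquad M(\sigma)=\begin{pmatrix}\lambda&-1\\1&0\end{pmatrix}.$$
Let $M(W)$ be the product that represents a word $W$.

For $\beta\in\{0,1\}^{5k}$, build a word $W_\beta$ starting from the value $e_-$. For each bit, first append $h$ if the bit is $1$ and $\sigma$ if it is $0$. Both letters are safe on $E$. Then append the word of Lemma 3.1(ii), with $\gamma$ equal to the reciprocal of the gain so far.

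After each bit, the value lies in $E$ and the gain is $\Theta(1)$. Hence $W_\beta$ has length $O(k)$, and all its prefix gains at $e_-$ are $\Theta(1)$. Distinct strings give distinct words, because their first differing bit produces a differing letter.

**Definition 5.1.** A *$k$-collision* is a pair of distinct strings $\beta,\beta'\in\{0,1\}^{5k}$ such that all entries of $M(W_\beta)-M(W_{\beta'})$ have absolute value at most $2^{-k}$.

Bounded gains force the matrix entries to be $O(k)$, so collisions exist by counting. A $p$-adic argument shows that the two maps are nevertheless different.

**Lemma 5.2 (Switch).** *For all large $k$, a $k$-collision exists. From any $k$-collision, one can compute in polynomial time words $U,V$ of length $O(k)$, a rational $\eta$ with $2^{-O(k)}\le\eta\le O(k2^{-k})$, and one of three fixed compact intervals $I\subset(e_-,q)$ of positive length, such that:*

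- *(i) On $[e_-,\lambda]$, both words are safe, end in $[e_-,\lambda]$, and have all prefix gains in $[c/k^2,C]$.*
- *(ii) On $[e_-,\lambda]$, we have $|U-V|\le C\eta$ and $|U'-V'|\le Ck\eta$.*
- *(iii) On $I$, we have $c\eta/k\le(U-V)/U'\le Ck\eta$.*

### 5.2 Simulating Inequalities

We cannot prescribe the effect of replacing one copy of $U$ by $V$. We can, however, set it to within a factor $O(k^2)$ by adjusting the gain. A greedy sequence of copies then represents any integer.

**Lemma 5.3 (Routes).** *Suppose we are given a $k$-collision with $k$ large, and positive integers $a_1,\dots,a_m$ with $m,a_i\le2^{k/10}$. In time polynomial in $k$ and $m$, one can compute **light** words $Z_i^0$ and **heavy** words $Z_i^1$, each beginning with $\sigma\sigma$, with the following property. For $X\subseteq[m]$ with indicator vector $x$, let $T_X$ be the caterpillar built by*
$$Z_1^{x_1}\,\sigma\,Z_2^{x_2}\,\sigma\cdots Z_m^{x_m}\,\sigma .$$
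*These trees satisfy the hypotheses of Corollary 3.3 with $\zeta\ge2^{-O(k)}$.*

A *knapsack system* consists of linearly ordered Boolean variables and inequalities $\sum_ia_i\ell_i\le B$. In each inequality, the $\ell_i$ are literals of distinct variables, the $a_i$ are positive integers, and $B$ is an integer with $0\le B\le\sum_ia_i$.

An inequality is *open* from its first variable to its last, inclusive. The *overlap* of the system is the largest number of inequalities open at one variable. The system is *$k$-small* if every coefficient, and the number of terms in every inequality, is at most $2^{k/10}$.

**Lemma 5.4 (Simulation).** *Given a $k$-collision with $k$ large, and a $k$-small system of overlap $w$, one can construct in polynomial time an instance of $\mathrm{SRM}(\lambda)$ whose feasible sets correspond bijectively to the solutions of the system. Its treewidth is at most $2w+\max(6,2w)+1$.*

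PARTITION is the system $\sum_ia_ix_i\le B$, $\sum_ia_i\bar x_i\le B$. Its overlap is two, which gives treewidth at most $11$.

### 5.3 Finding Collisions

The reduction still needs a collision. Gadgets obtained by counting often lead to randomized or nonuniform reductions, as in Ajtai (1998). Here we can do better. A $k$-collision lets $\mathrm{SRM}(\lambda)$ simulate any polynomial-time verifier that uses $O(k)$ space. That is enough space to recognize a $(k+1)$-collision.

**Lemma 5.5 (Bootstrapping).** *There are constants $k_0$ and $\omega(\lambda)\ge11$ with the following property. Given a $k$-collision with $k\ge k_0$, one can compute a $(k+1)$-collision in time polynomial in $k$, using an oracle for $\mathrm{SRM}(\lambda)$ on graphs of treewidth at most $\omega(\lambda)$.*

*Proof of Theorem 2.1(b).* A PARTITION instance of length $N$ is $k$-small for $k=\max(k_0,10N)$. Start from one fixed $k_0$-collision, and apply Lemma 5.5 repeatedly to obtain a $k$-collision. By Lemma 5.4, one more query decides the instance. This is a polynomial-time Turing reduction.

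Alternatively, supply the $k$-collision as advice, since it depends only on $N$. The single query then has treewidth at most $11$. A polynomial-time algorithm for that width would therefore put NP in P/poly. ∎

## 6. Consequences for Vaccination Algorithms

**Corollary 6.1.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm solves SRM to additive error $\varepsilon$ in time polynomial in $n$, $K$ and $\log(1/\varepsilon)$, even at treewidth two.*

*Proof.* Suppose a graph on at most $n$ vertices has $\rho>3$. The minimal polynomial $f$ of $\rho$ satisfies $|f(3)|\ge1$, and its roots lie in $[-n,n]$. Hence $\rho-3\ge(n+3)^{-n}$. An algorithm run with any smaller $\varepsilon$ decides $\mathrm{SRM}(3)$. ∎

The next statement needs no complexity assumption.

**Corollary 6.2.** *Fix a rational $\lambda>\lambda^*$. For every $m$, there is a graph $H$ with $m^{O(1)}$ vertices, treewidth at most $11$, two terminals, and a budget $K$, with the following property. There are $2^m$ distinct sets of $K$ nonterminal vertices, each of which becomes the only feasible set when suitable trees are attached to the terminals.*

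*Proof.* Use the applicable PARTITION construction with $a_i=2^{i-1}$, and let $H$ be the graph without its two caps. The terminals are the attachment points of the caps. Caps for $B$ and $2^m-1-B$ force $a(X)=B$, which determines $X$. Now let $B$ range over $0,\dots,2^m-1$. ∎

At the bag formed by the terminals, all these sets belong to one table entry of the dynamic program of Elahi et al. An exact pruning rule that sees only the processed subgraph $H$ must keep all $2^{n^{\Omega(1)}}$ of them.

## 7. Conclusion

Unless $\mathrm P=\mathrm{NP}$, bounded treewidth makes vaccination to a fixed rational spectral threshold tractable exactly when that threshold is below $\sqrt{2+\sqrt5}$. Our hard instances have exponentially small gaps. The results therefore concern exact or high-precision optimization, and they do not exclude running times polynomial in $1/\varepsilon$.

Two questions remain. Is treewidth two already hard between $\lambda^*$ and $3/\sqrt2$? Can collisions be found in polynomial time without an oracle? A positive answer to the second would turn our Turing reduction into a many-one reduction.

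## References

Ajtai, M. The shortest vector problem in $L_2$ is NP-hard for randomized reductions. *STOC*, 1998.

Arnborg, S., Lagergren, J., and Seese, D. Easy problems for tree-decomposable graphs. *J. Algorithms*, 12, 1991.

Baste, J., Gözüpek, D., Paul, C., Sau, I., Shalom, M., and Thilikos, D. M. Parameterized complexity of finding a spanning tree with minimum reload cost diameter. arXiv:1703.01686, 2017.

Betzler, N., Bredereck, R., Niedermeier, R., and Uhlmann, J. On bounded-degree vertex deletion parameterized by treewidth. *Discrete Appl. Math.*, 160, 2012.

Bodlaender, H. L. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25, 1996.

Cook, S. A. The complexity of theorem-proving procedures. *STOC*, 1971.

Elahi, S., Mürmann, P., and Thiran, P. Learn to vaccinate: Combining structure learning and effective vaccination for epidemic and outbreak control. *ICML*, 2025. Corrected version: arXiv:2506.15397.

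Hoffman, A. J. On limit points of spectral radii of non-negative symmetric integral matrices. *Lecture Notes in Math.*, 303, 1972.

Jacobs, D. P. and Trevisan, V. Locating the eigenvalues of trees. *Linear Algebra Appl.*, 434, 2011.

Jiang, Z. and Polyanskii, A. Forbidden subgraphs for graphs of bounded spectral radius, with applications to equiangular lines. *Israel J. Math.*, 236, 2020.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

Lewis, J. M. and Yannakakis, M. The node-deletion problem for hereditary properties is NP-complete. *J. Comput. System Sci.*, 20, 1980.

Raupach, J., Breitkopf, T.-L., Herrmann, A., and Nichterlein, A. On the parameterized complexity of bounded-density vertex deletion. arXiv:2606.26012, 2026.

Saha, S., Adiga, A., Prakash, B. A., and Vullikanti, A. K. S. Approximation algorithms for reducing the spectral radius to control epidemic spread. *SDM*, 2015.

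Shearer, J. B. On the distribution of the maximum eigenvalue of graphs. *Linear Algebra Appl.*, 114/115, 1989.

Van Mieghem, P., et al. Decreasing the spectral radius of a graph by link removals. *Phys. Rev. E*, 84, 2011.

Woo, R. and Neumaier, A. On graphs whose spectral radius is bounded by $\frac32\sqrt2$. *Graphs Combin.*, 23, 2007.

## A. Additional Proofs

All computations are exact, in $\mathbb Q$ or $\mathbb Q(q)$. Pivots are ratios of minors of $\lambda\mathbf I-\mathbf A$, so pivots and gains have polynomial bit length.

### A.1 Control of Pivots

*Proof of Lemma 3.1.* Put $y(d)=(q-d)/(d-1/q)$. Direct substitution gives
$$y(\sigma(d))=y(d)/q^2,\qquad d=\frac1q+\frac{s}{1+y(d)} .\tag{2}$$
On $(1/q,q)$, measure distances in the coordinate $\theta=\log y$. Then $\sigma$ is an isometry, and $|\theta'|=s/\pi$, where $\pi(d)=(q-d)(d-1/q)$. At a point $d$, the letter $h$ stretches distances by
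$$\chi(d)=\frac{\pi(d)}{\pi(d-1/\lambda)}=\frac{q-d}{q-d+1/\lambda}\cdot\frac{d-1/q}{d-1/q-1/\lambda}.$$
This is defined on $(1/q+1/\lambda,\,q)$, which is nonempty by (1). Both factors are positive and strictly decreasing, and $\chi(\bar d)=1$ at $\bar d=(\lambda+1/\lambda)/2$. Moreover,
$$\frac{y(1/q+1/\lambda)}{y(\bar d)}=1+\lambda s=1+q^2-q^{-2}>q^2 .$$
We can therefore fix rationals $e_-<e_+$ in $(1/q+1/\lambda,\,\bar d)$ with $y(e_-)/y(e_+)>q^2$. On $E=[e_-,e_+]$, we have $\chi\ge\kappa$ for some constant $\kappa>1$.

**Return.** Apply $h$ while the value exceeds $e_+$. Then apply $\sigma$ while it is below $e_-$. This is safe because $e_+-1/\lambda>1/q$. By (2), the second phase cannot jump over $E$, and it takes $O(1)$ steps. This proves (i).

Define a *block* from a point of $E$ to be $h$ followed by the return word. It has length $O(1)$ and contains exactly one $h$. It ends in $E$ and stretches $\theta$ by at least $\kappa$.

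**Gain.** Begin with the return word. If $\gamma\ge1$, append blocks until the gain first reaches $\gamma$. The blocks stay in a fixed compact subset of $(1/q,q)$, where gain and stretch agree up to constant factors. Hence $O(1+\log\gamma)$ blocks suffice, and all prefix gains lie in $[c,C\gamma]$.

If $\gamma<1$, append $\sigma$ until the gain is at most $\gamma$, and then append the return word. By (2), $(\sigma^j)'=\Theta(q^{-2j})$ on $E$. This proves (ii).

**Steering.** The reflection $\mu(d)=\lambda-d$ preserves $(1/q,q)$. It satisfies $\mu h\mu=h^{-1}$ and $\mu\sigma\mu=\sigma^{-1}$. From $\mu(d')$, follow the return word and then $j$ blocks, ending at some $e\in E$. Let $Z$ be this word reversed.

The orbit of $\mu(e)$ under $Z$ is the reflection of the previous orbit, traversed backward, so it ends at $d'$. Call it the reference orbit. In each reversed block, $h$ is applied at a point $\mu(h(x))$ with $x\in E$, and
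$$\chi(\mu(h(x)))=1/\chi(x)\le1/\kappa .$$

Now start from $d$. Apply the return word, then $\sigma$ until the value is at least $\mu(e)$, and then $Z$. The part before $Z$ has length $O(1)$ and ends at $\theta$-distance $O(1)$ from $\mu(e)$.

By monotonicity, the orbit under $Z$ stays between the reference orbit and $q$, so it is safe. Since $\chi$ is decreasing, each reversed block divides the distance between the two orbits by at least $\kappa$. The last $O(1)$ letters multiply it by $O(1)$, because the reference orbit stays in a fixed compact subset of $(1/q,q)$. Finally, $|\theta'|$ is bounded below, so the error in the final value is $O(\kappa^{-j})$. Taking $j=O(\log(1/\varepsilon))$ proves (iii). ∎

*Proof of Lemma 3.2.* Put $x_j=(d_j-\tilde d_j)/g_j$. Suppose $|d_{j-1}-\tilde d_{j-1}|\le1/(2q)$. Taylor's theorem and the bound $g_{j-1}/g_j\le\lambda^2$ give
$$x_j=x_{j-1}+\varepsilon_j/g_j+O(\Gamma x_{j-1}^2).$$
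We prove $|x_j|\le2j\Gamma\varepsilon$ by induction. The induction hypothesis gives $|d_{j-1}-\tilde d_{j-1}|\le2L\Gamma^2\varepsilon\le1/(2q)$, so the expansion applies. Its quadratic term is $O(L^2\Gamma^3\varepsilon^2)$, which is at most $\Gamma\varepsilon$ when $c$ is small. This closes the induction and also gives $\tilde d_j>0$. Summing the expansion over $j$ gives the final formula. ∎

### A.2 Arms

*Proof of Lemma 4.1.* The function $\psi(e)=y(e-1/\lambda)-y(e)$ is positive and decreasing on $(1/q+1/\lambda,\,q)$, and it tends to infinity at the left endpoint. Fix a compact interval
$$F\subset\Big(\frac1q+\frac1\lambda,\ \min\Big\{q,\ \frac1q+\frac1{\lambda-1/\lambda}\Big\}\Big)$$
on which $\psi$ varies by a factor greater than $q^2$. Choose $\ell$ with $\xi q^{2\ell+2}/s\in\psi(F)$. Then $q^{-2\ell}=\Theta(\xi)$.

By bisection and Lemma 3.1(iii), build a caterpillar with root $v$ and root pivot $e\in F$ such that $\psi(e)=\xi q^{2\ell+2}/s+O(\xi)$. Append $\sigma^\ell$.

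The pivot at $v$ is $x=e$ without the extra leaf, and $x=e-1/\lambda$ with it. Both values exceed $1/q$, so all pivots are positive. By (2), the load is
$$\lambda-\sigma^{\ell+1}(x)=1/q+s\,q^{-2\ell-2}y(x)+O(\xi^2).$$
Subtracting the two cases proves (i).

A pendant path with two vertices lowers the pivot at $v$ to $e-1/(\lambda-1/\lambda)\le1/q-c$. On $(0,1/q-c]$, the quantity $\sigma(d)-d=\pi(d)/d$ is negative and bounded away from zero. A nonpositive pivot therefore appears within $O(1)$ steps, which is fewer than $\ell$ when $\xi$ is small. By the pivot test, a proper subtree has $\rho\ge\lambda$. The whole tree is connected, so it has $\rho>\lambda$. ∎

### A.3 Switches

We first show that distinct words $W_\beta$ define distinct maps, by a standard ping-pong argument.

**Claim A.1.** *For $\lambda^*<\lambda<3/\sqrt2$, the Möbius map of $W_\beta$ determines the word $W_\beta$.*

*Proof.* The orbit of $e_-$ under $W_\beta$ stays in $(1/q,q)$. This interval has length $s<2/\lambda$, so the word never contains $hh$.

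The rational $\lambda$ is not an integer. Let $p$ be a prime dividing its denominator, and put $\Lambda=|\lambda|_p>1$. Define
$$\mathcal B_1=\{x\in\mathbb Q:|x-\lambda+1/\lambda|_p<1/\Lambda\},\qquad\mathcal B_2=h(\mathcal B_1).$$
These balls are disjoint, since their centers are at distance $1/\Lambda$. Every $x\in\mathcal B_1\cup\mathcal B_2$ satisfies $|x-\lambda|_p\le1/\Lambda$ and $|x|_p=\Lambda$. Hence
$$|\sigma(x)-\lambda+1/\lambda|_p=|x-\lambda|_p/\Lambda^2<1/\Lambda .$$
So $\sigma$ maps both balls into $\mathcal B_1$. It multiplies $p$-adic distances there by $\Lambda^{-2}$, while $h$ preserves them.

Consider any word without $hh$. If it ends in $h$, it maps $\mathcal B_1$ into $\mathcal B_2$. If it ends in $\sigma$, it maps $\mathcal B_1$ into itself and strictly contracts distances. If it is empty, it is the identity. The map thus determines whether the word is empty and, if not, its last letter. Remove that letter and repeat. ∎

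*Proof of Lemma 5.2.*

**Existence.** Let $W$ be a prefix of some $W_\beta$. Write $W=N_W/D_W$, where the linear polynomials $N_W$ and $D_W$ are given by the rows of $M(W)$. The determinant is one, so $W'=D_W^{-2}$.

The number $D_W(d)$ is the product of the orbit values at which $\sigma$ is applied. In particular, $D_W(e_-)$ is positive, and the gain bound gives $D_W(e_-)=\Theta(1)$. The logarithmic derivative of $D_W$ at $e_-$ is a sum of $O(k)$ terms, each a prefix gain divided by an orbit value. Hence $0\le D_W'\le O(k)$, and
$$c\le D_W\le Ck\quad\text{on }[e_-,\lambda].\tag{3}$$
From $N_W=WD_W$, we get $N_W(e_-)=O(1)$ and $N_W'=O(k)$.

All four entries of $M(W_\beta)$ are therefore $O(k)$. The $2^{5k}$ matrices lie in $O(k^42^{4k})$ boxes of side $2^{-k}$. For large $k$, two of them share a box.

**Properties.** Let $U,V$ be the two words of any $k$-collision. Part (i) follows from monotonicity and (3). Write
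$$U-V=\frac{P}{D_UD_V},\qquad P=(N_U-N_V)D_V-N_V(D_U-D_V).$$
The polynomial $P$ has degree at most two, and it is nonzero by Claim A.1. Its coefficients are rationals of size $O(k2^{-k})$ with denominators $2^{O(k)}$. Let $\eta$ be their largest absolute value. This gives the bounds on $\eta$. Part (ii) follows from (3) and $D_U',D_V'=O(k)$.

Fix three distinct rational points of $(e_-,q)$. By interpolation, $|P|\ge c\eta$ at one of them. Since $P'=O(\eta)$, the same bound holds, with a smaller $c$, on a fixed interval $I$ around that point. Exchange $U$ and $V$ if necessary, so that $P>0$ on $I$. Part (iii) now follows from $(U-V)/U'=PD_U/D_V$ and (3). ∎

### A.4 Simulation

*Proof of Lemma 5.3.*

**Construction.** We build the all-light word from left to right, tracking the orbit of $\lambda$ and its gain. Begin $Z_i^0$ with $\sigma\sigma$, and set $r=a_i$. While $r>1/(8m)$, do the following.

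1. By Lemma 3.1(ii), bring the gain of the entire word so far to $\Theta(C_1k/r)$, where $C_1$ is a large constant. By Lemma 3.1(iii), reach a value $d\in I$ in $O(1)$ further letters. Let $g$ be the gain at this point.
2. Append a marked copy of $U$, and subtract from $r$ its *weight*
$$\nu=\frac{U(d)-V(d)}{\eta\,g\,U'(d)} .$$

End $Z_i^0$ with a return word. Obtain $Z_i^1$ from $Z_i^0$ by replacing every marked copy of $U$ with $V$.

If $C_1$ is large enough, Lemma 5.2(iii) gives $cr/k^2\le\nu\le r$. The loop thus stops after $O(k^3)$ iterations. The weights in $Z_i^0$ sum to a number in $[a_i-1/(8m),\,a_i]$.

Within the loop, $2^{-k/10}/8\le r\le2^{k/10}$. By Lemmas 3.1(ii) and 5.2(i), all gains along the word lie in $[1/\Gamma,\Gamma]$, where $\Gamma=2^{k/10}k^{O(1)}$. Each iteration adds $O(k)$ letters, so the total length is $L=O(mk^4)$. It follows that
$$k\,L^3\Gamma^3\eta\le2^{-2k/5}k^{O(1)}=o(1).\tag{4}$$

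**Errors.** Fix $X$. Running $V$ from a value $\tilde d$ has the same result as running $U$ and subtracting $(U-V)(\tilde d)$ at its last letter. We treat these subtractions as the perturbations of Lemma 3.2, with $\varepsilon=C\eta$.

Apply that lemma to successive prefixes. Inductively, the input to each replaced copy is within $2L\Gamma^2\varepsilon=o(1)$ of its all-light value, which lies in $I$. The input therefore lies in $[e_-,\lambda]$. There $V$ is safe, and the next perturbation is at most $\varepsilon$. This continues the induction and shows that all pivots of $T_X$ are positive.

By Lemma 5.2(ii), each perturbation differs from its value at the all-light input by $O(kL\Gamma^2\eta^2)$. By Lemma 3.2 and (4), the root pivot of $T_X$ is
$$d_L-\eta g_L\Big(\sum\nu+o(1)\Big),$$
where the sum runs over the replaced copies. This sum is within $1/8$ of $a(X)$.

Take $d=d_L\in\sigma(E)$ and $\zeta=\eta g_L$. Then $\zeta\ge2^{-O(k)}$ and $\zeta\,(a([m])+1)=o(1)$, as required. ∎

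*Proof of Lemma 5.4.*

**Graph.** For each inequality, list its $m$ terms in variable order, apply Lemma 5.3, and create *junctions* $z_0,\dots,z_m$. Between $z_{i-1}$ and $z_i$, place two parallel *routes*, namely the caterpillars whose vertices are created by $Z_i^0$ and $Z_i^1$. The first and last spine vertices of a route are its two *ports*. They are adjacent to $z_{i-1}$ and $z_i$, respectively. Join a cap for the right-hand side of the inequality to $z_m$.

For each variable $x$, let $P_x^1$ contain the ports of the light routes of terms $x$ and of the heavy routes of terms $\bar x$. Let $P_x^0$ contain the ports of the other routes of this variable. Each set has at most $2w$ elements. Pad both with new vertices to size $t=\max(6,2w)$, and add all edges between them. Let $K$ be $t$ times the number of variables.

**Correctness.** Suppose that $i\ge1$ vertices of $P_x^0$ and $j\ge1$ vertices of $P_x^1$ survive the removal of a feasible set. They span a complete bipartite graph of spectral radius $\sqrt{ij}$, so $ij\le\lambda^2<5$. Hence $i+j\le5<t$, and more than $t$ vertices were removed.

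Every variable therefore costs at least $t$ removals, with equality only when exactly one whole side is removed. By the choice of $K$, a feasible set consists of one side per variable and nothing else.

Read the removal of $P_x^1$ as $x=1$, and the removal of $P_x^0$ as $x=0$. For each term, the intact route is heavy exactly when its literal is true. Each inequality thus leaves its capped tree $T_X$, where $X$ is its set of true literals. By Corollary 3.3, this tree has $\rho\le\lambda$ exactly when the inequality holds.

Every other component is an isolated vertex or a remnant of a broken route. A remnant is a subgraph of some uncapped $T_{X'}$, so it has $\rho<\lambda$.

**Treewidth.** Form a path of bags, one for each variable $x$. The bag of $x$ contains $P_x^1$. For each inequality open at $x$, it also contains the two junctions flanking the term of $x$. If $x$ does not occur in that inequality, it instead contains the one junction between the preceding and following terms. Each bag has at most $2w+t$ vertices, and each junction lies in consecutive bags.

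Every edge between two of these vertices is covered by a bag. The remaining vertices induce a forest, and each component of this forest has all its neighbors in a single bag. Take a decomposition of the component of width at most one, add that bag to each of its bags, and attach it to the path. The resulting width is at most $2w+t+1$. ∎

### A.5 Bootstrapping

*Proof of Lemma 5.5.* The construction of $W_\beta$ only compares the current value with $e_\pm$ and the current gain with its target. These numbers, and the entries of $M(W_\beta)$, come from products of $O(k)$ fixed rational matrices, so they have $O(k)$ bits. A one-tape Turing machine can therefore test whether $(\beta,\beta')$ is a $(k+1)$-collision in polynomial time, using $O(k)$ cells.

**Formula.** Encode the tableau of this machine as a CNF formula (Cook, 1971), leaving the input bits free. List the variables row by row. The formula has polynomially many clauses of bounded length, and each clause spans $O(k)$ consecutive variables.

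Divide the variables into consecutive *groups* of size $b=\lfloor k/10\rfloor$, padding at the end. Each clause then lies within $\tau$ consecutive groups, where $\tau$ depends only on $\lambda$.

**System.** Sort the clauses by their first group. Give each clause a *layer* of new variables, consisting of copies of the $\tau$ groups that start with its first group. Order all new variables layer by layer.

On its own layer, impose each clause $\ell_1\vee\dots\vee\ell_j$ as $\sum_i\bar\ell_i\le j-1$. Whenever a group has copies $x$ and $x'$ in two consecutive layers, impose
$$\sum_{i=0}^{b-1}2^i(x_i+\bar x_i')\le2^b-1,\qquad\sum_{i=0}^{b-1}2^i(x_i'+\bar x_i)\le2^b-1 .$$
Read as statements about binary numbers, these say $x\le x'$ and $x'\le x$. They therefore force $x=x'$.

The layers containing any given group are consecutive, so all copies of that group agree. Hence the system is solvable exactly when the formula is satisfiable. The system is $k$-small for large $k$, and its overlap is at most $4\tau+1$.

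**Search.** Apply Lemma 5.4 with the given $k$-collision. This yields an equivalent instance of $\mathrm{SRM}(\lambda)$ of size polynomial in $k$ and treewidth at most $\omega(\lambda)=16\tau+5$. The same holds after unit clauses are added to the formula.

By Lemma 5.2, the formula is satisfiable. We fix the $10(k+1)$ input bits one at a time, using one oracle query per bit to preserve satisfiability. The result is a $(k+1)$-collision. ∎
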